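# Conditions on the Gaussian-Input Mutual Information of Static Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The capacity of a static channel cannot decrease with power, but the mutual information of a white Gaussian input can. This paper studies which curves that mutual information can follow. If the outputs are conditionally independent and each depends on at most $L$ complex inputs, the curve falls no faster than $P^{-L}$ in the power $P$, and this exponent is optimal. In every dimension, the possible curves are characterized to within 0.63 bit per block. With finitely many finite-dimensional Gaussian interferers, a rate that is not identically zero falls at most exponentially, outside a set of powers of finite logarithmic length. This excludes the Mitra–Stark formula as an exact rate. In contrast, the peaked formula of the Gaussian noise model is the exact curve of a static channel. At sufficiently high peak signal-to-noise ratio, three complex dimensions are necessary and sufficient. If the peak exceeds one bit per symbol, every static channel with this curve has a high-power capacity strictly above the peak.

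## I. Introduction

Ever since the work of Splett *et al.* [1] and of Mitra and Stark [2], the limits of fiber-optical communication have been summarized by curves that rise with the transmit power, reach a peak, and fall toward zero. Agrell [3] showed that such a curve cannot be the capacity of a *static* point-to-point channel, one whose law is the same for all input distributions. He also observed that the mutual information of an amplified input distribution can have a peak, as can the rate of a user whose interferers are amplified. In his numerical example, the capacity climbs slightly above the peak for Gaussian inputs.

The peaked formulas could therefore still be mutual information curves of static channels. Are they? More generally, if nothing is known about a channel except that it is static, which curves can a Gaussian input produce, and what does the curve reveal about the capacity?

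Earlier work starts from a given channel. For additive Gaussian noise, the slope of the mutual information is an estimation error [4]. A static, finite-memory variant of the Gaussian noise (GN) model of [1] was introduced in [5], and its capacity was lowerbounded in [5], [6]. The GN formula appears there as a limit for infinite memory. For a three-user model with Gaussian interferers, Agrell and Karlsson [7] showed that the primary rate tends to zero, with a lower bound of the GN form. Gains from shaping over finite blocks were found for a fiber model in [8]. We are not aware of any earlier study of the set of all possible curves, or of a static channel whose curve is exactly the GN formula.

We find the fastest possible decay for point-to-point channels (Theorem 2) and interference channels (Theorems 6 and 8), and we describe all point-to-point curves up to a universal constant (Theorem 3). We also find the curvature beyond which a peak forces a higher capacity (Theorem 4). The longest argument constructs static channels that have exactly the GN curve (Theorem 11).

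The necessary conditions require no smoothness, additivity, or noise model. The channels constructed for the converse statements show what is mathematically possible and are not proposed as fiber models.

## II. Mutual Information and Power

The input $X$ takes values in $\mathbb C^m$, and the output $Y$ in any standard Borel space. Logarithms are natural. Let $\mu_P$ be the distribution under which the components of $X$ are independent, circularly symmetric Gaussian with variance $P>0$.

**Definition 1:** A *static channel* on $\mathbb C^m$ is a Markov kernel $x\mapsto W_x$ that does not depend on the input distribution. For an input distribution $\mu$, let $Q_\mu$ be the output distribution and $I(\mu)$ the mutual information, and abbreviate $Q_P\triangleq Q_{\mu_P}$. The *curve* of the channel is $G(P)\triangleq I(\mu_P)$.

The capacity $C(P)$ is the supremum of $I(\mu)$ subject to $\mathbb E\|X\|^2=mP$. It is nondecreasing [3, Th. 1], and its limit as $P\to\infty$ is denoted by $C_\infty$. All these quantities are per block of $m$ symbols.

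We use the concavity of $I(\mu)$ and the standard identity [9]
$$\mathbb E_\mu D(W_X\|Q)=I(\mu)+D(Q_\mu\|Q),\tag{1}$$
valid for any output distribution $Q$. Four operations produce new curves. Scaling the input turns $G(P)$ into $G(P/t)$. Appending unused inputs leaves $G$ unchanged. Using channels in parallel adds their dimensions and their curves. Selecting a channel at random, independently of $X$, and revealing the selection in the output averages the curves.

The GN formula [1], [3] and the Mitra–Stark formula [2] are, per symbol and with positive parameters,
$$f(P)=\log\Big(1+\frac{P}{\sigma^2+\eta P^3}\Big),\tag{2}$$
$$f_{\rm MS}(P)=\log\Big(1+\frac{Pe^{-\eta P^2}}{\sigma^2+P(1-e^{-\eta P^2})}\Big).\tag{3}$$

## III. Point-to-Point Channels

We begin with a family of channels whose curves are explicit. Let $S_m$ be gamma distributed with shape $m$ and unit scale, and define
$$T_mc(P)\triangleq\mathbb E_{\mu_P}\,c(\|X\|^2/m)=\mathbb E\,c(PS_m/m).\tag{4}$$

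**Lemma 1:** For every measurable $c\ge0$, there is a static channel on $\mathbb C^m$ with $G=T_mc$ and $C_\infty\le\sup c$.

*Proof:* Let $Y=\arg x_1+U$ modulo $2\pi$, where $U$ is uniform on $[0,2\pi e^{-c(\|x\|^2/m)}]$. If $Q$ is uniform on the circle, then $D(W_x\|Q)=c(\|x\|^2/m)$. Under $\mu_P$, the phase $\arg X_1$ is uniform and independent of $\|X\|$, so $Q_P=Q$. Both claims follow from (1). ∎

We call this the *phase channel* with profile $c$. The decay of a general curve is governed by the memory, in the following sense.

**Definition 2:** A static channel has *span* $L$ if $Y=(Y_1,\dots,Y_J)$, the components are conditionally independent given $X$, and the law of each $Y_j$ depends on a fixed set of at most $L$ components of $X$.

Every static channel on $\mathbb C^m$ has span $m$, with $J=1$.

**Theorem 2 (Fastest Decay):** For a static channel of span $L$, the function $P^LG(P)$ is nondecreasing. No smaller exponent has this property for all such channels.

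*Proof:* Let $P'<P$ and $\theta=P'/P$. The scalar Gaussian density with variance $P$ is at least $\theta$ times the one with variance $P'$. Hence $X\sim\mu_P$ can be generated from independent flags $B_i$ with $\Pr\{B_i=0\}=\theta$. The symbol $X_i$ is Gaussian with variance $P'$ if $B_i=0$ and follows the residual distribution otherwise.

Let $\mathcal S(B)$ be the set of indices $j$ such that all inputs affecting $Y_j$ have flag $0$. Then $\Pr\{j\in\mathcal S(B)\}\ge\theta^L$. Let $Y'$ be the output for $X'\sim\mu_{P'}$. Since $B\to X\to Y$ is a Markov chain,
$$G(P)\ge\sum_b\Pr\{B=b\}\,I(X;Y_{\mathcal S(b)}|B=b)=\sum_b\Pr\{B=b\}\,I(X';Y'_{\mathcal S(b)}).$$
The equality holds because $Y_{\mathcal S(b)}$ depends only on the inputs with flag $0$.

For any fixed set $\mathcal S$,
$$I(X';Y'_{\mathcal S})\ge\sum_{j\in\mathcal S}I(X';Y'_j|Y'_1,\dots,Y'_{j-1}).\tag{5}$$
To see this, apply the chain rule, and let $V$ and $V^c$ collect the outputs before $j$ inside and outside $\mathcal S$. Conditional independence gives $I(X';Y'_j|V)=I(X',V^c;Y'_j|V)\ge I(X';Y'_j|V,V^c)$. Averaging (5) over $\mathcal S(B)$ yields $G(P)\ge\theta^LG(P')$.

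Finally, the phase channel on $\mathbb C^L$ with profile $1_{[0,1]}$ has $G(P)\sim(L/P)^L/L!$ as $P\to\infty$. ∎

The proof combines the time-sharing step of [3] with the argument behind Shearer's lemma [10]. Intuitively, a high-power input occasionally fills a whole memory window with low-power symbols. The bound does not involve the block length, so it also holds for information rates, for example those of the model in [5] with $L=2N+1$.

The next theorem shows that phase channels account for every curve, up to an error that does not grow with the dimension.

**Theorem 3 (Characterization):** For every static channel on $\mathbb C^m$, there is a measurable function $c$ with values in $[0,\infty]$ such that, for all $P>0$,
$$T_mc(P)-d_m\le G(P)\le T_mc(P)+d_m,\tag{6}$$
where $d_m<\frac12\log2+\frac1{12m}$, which is less than $0.63$ bit. Conversely, every such $T_mc$ is a curve.

*Proof:* The converse is Lemma 1. Let $X\sim\mu_P$ and $V=\|X\|^2/S'$, where $S'$ is an independent copy of $S_m$. Define
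$$c(r)\triangleq\mathbb E\big[D(W_X\|Q_V)\,\big|\,\|X\|^2=mr\big].$$
Given $\|X\|^2=mr$, the direction of $X$ is uniform and $V=mr/S'$. Thus $c$ does not depend on $P$. Let $\nu_V$ be the conditional distribution of $X$ given $V$. By (1) and the Markov chain $V\to X\to Y$,
$$T_mc(P)=I(X;Y|V)+\mathbb E\,D(Q_{\nu_V}\|Q_V),\qquad G(P)=I(X;Y|V)+I(V;Y).$$
The two last terms are nonnegative. By data processing, they are at most $\mathbb E\,D(\nu_V\|\mu_V)$ and $I(V;X)$, resp. We show that both of these equal one constant $d_m$.

Put $R=\log\|X\|^2$ and $h_m=h(\log S_m)$, where $h$ is differential entropy. Then $d_m\triangleq I(V;X)=h(\log V)-h_m$. Under both $\nu_V$ and $\mu_V$, the direction of $X$ is uniform and independent of $R$. Since $R-\log V=\log S'$, the expected cross-entropy of $R$ is $h_m$. Therefore
$$\mathbb E\,D(\nu_V\|\mu_V)=h_m-h(R|V)=I(V;R)=d_m.$$

The variables $\log(S_m+S')$ and $\log(S_m/S')$ are independent, and they arise from $(\log S_m,\log S')$ by a bijection with Jacobian of modulus one. Hence $2h_m=h_{2m}+h(\log V)$. With $\psi$ the digamma function, $h_x=\log\Gamma(x)-x\psi(x)+x$, and so
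$$d_m=h_m-h_{2m}=\int_m^{2m}\big(x\psi'(x)-1\big)\,dx.$$
The standard bound $\psi'(x)<1/x+1/(2x^2)+1/(6x^3)$ completes the proof. ∎

We next ask whether the capacity must rise above a peak, as it does in the example of [3]. A sufficiently large curvature guarantees this.

**Theorem 4 (Sharp Peaks):** Let $g$ be a real function on a neighborhood of $P_0$, with $g'(P_0)=0$ and $\kappa\triangleq-P_0^2g''(P_0)>1$. There is an $\epsilon>0$ such that, for every $m$, every static channel on $\mathbb C^m$ with $G=mg$ on this neighborhood satisfies $C_\infty\ge G(P_0)+\epsilon$. The threshold $1$ cannot be lowered, for any $m$.

*Proof:* Let $\Delta=C_\infty-G(P_0)$. We may assume $\Delta\le1$. Put $u(x)=D(W_x\|Q_{P_0})-G(P_0)$. By (1) and data processing,
$$I(\mu)-G(P_0)\le\mathbb E_\mu u\le I(\mu)-G(P_0)+D(\mu\|\mu_{P_0}).\tag{7}$$
Write $\mathbb E_i$ for expectation under $\mu_{P_i}$, so that $\mathbb E_0u=0$. As in the Arimoto–Blahut algorithm [11], take $\mu$ proportional to $e^{\min(u,n)}\mu_{P_0}$. Letting $n\to\infty$ in (7) gives $\mathbb E_0e^u\le e^\Delta$. The negative and positive parts of $u$ therefore satisfy
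$$\mathbb E_0u^-=\mathbb E_0u^+\le\big(2\,\mathbb E_0[e^u-1-u]\big)^{1/2}\le2\sqrt\Delta.$$

For $i=1,2$, let $P_i=P_0/(1+i\tau/\sqrt m)$, $L_i=G(P_0)-G(P_i)$, and
$$D_i=D(\mu_{P_i}\|\mu_{P_0})=m\big(P_i/P_0-1-\log(P_i/P_0)\big).$$
As $\tau\to0$, $L_i\sim\kappa i^2\tau^2/2$ and $D_i\sim i^2\tau^2/2$, uniformly in $m$. Fix $\tau\in(0,1]$ such that $L_1-D_1\ge(\kappa-1)\tau^2/4$ and $L_2+D_2\le1$ for all $m$.

The variational inequality for divergence gives $\mathbb E_2u^+\le D_2+\log\mathbb E_0e^{u^+}\le D_2+\log(1+e)$. Since $\mathbb E_2u\ge-L_2$ by (7), $\mathbb E_2u^-\le3$.

The density of $\mu_{P_1}$ is the geometric mean of those of $\mu_{P_0}$ and $\mu_{P_2}$, multiplied by a constant that is at most $(1+\tau^2/m)^{m/2}<2$. By (7) and the Cauchy–Schwarz inequality,
$$\frac{(\kappa-1)\tau^2}4\le\mathbb E_1u^-\le2\big(\mathbb E_0u^-\;\mathbb E_2u^-\big)^{1/2}\le2\sqrt6\,\Delta^{1/4}.$$
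This bounds $\Delta$ from below independently of $m$.

For the last claim, partition $(0,\infty)$ into finitely many intervals. Let $J$ index the interval containing $\|X\|^2$, and let $p_P$ be its distribution under $\mu_P$. Let the channel deliver $J$ together with the output of the phase channel with profile $M+\log p_{P_0}(J)$, where $M$ is large enough to make the profile nonnegative. Then $D(W_x\|Q_{P_0})=M$, so $C_\infty=M=G(P_0)$ and $G(P)=M-D(p_P\|p_{P_0})$. Thus $-G''(P_0)$ is the Fisher information of $J$. It tends to that of $\|X\|^2$, which is $m/P_0^2$, as the partition is refined. ∎

## IV. Interference Channels

Consider $k$ users with independent inputs $X_1,\dots,X_k\in\mathbb C^m$, and a static law for the primary output $Y_1$ given all inputs. The interferers use $\mu_P$ and are treated as noise. Averaging over them gives a channel $W^P_x$ from $X_1$ to $Y_1$, which changes with $P$.

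Two rates are of interest. The rate $G_1(P)$ is $I(X_1;Y_1)$ when the primary user also applies $\mu_P$. The rate $C_{\rm b}(P)$ is the supremum of $I(X_1;Y_1)$ over all primary inputs with $\mathbb E\|X_1\|^2=mP$. The latter is behavioral model (b) of [7], which the monotonicity results of [3] do not cover.

We need two classical facts about a bounded holomorphic function $H\not\equiv0$ on $\operatorname{Re}z>0$. First, its zeros satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ [12, Ch. 15]. Second, by the Ahlfors–Heins theorem [13], [14], $x^{-1}\log|H(x)|$ has a finite limit as $x\to\infty$ outside a set $\mathcal E\subset[1,\infty)$ of *finite logarithmic length*, meaning $\int_{\mathcal E}dx/x<\infty$.

**Lemma 5:** Let $u$ be measurable on $\mathbb C^d$ with $|u|\le1$, and suppose that $F(P)=\mathbb E_{\mu_P}u$ is not identically zero. Then its set $\mathcal Z$ of positive zeros satisfies
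$$\sum_{P\in\mathcal Z}\min(P,1/P)<\infty.\tag{8}$$
Moreover, there is a $K$ such that $|F(P)|\ge e^{-KP}$ for all $P\ge1$ outside a set of finite logarithmic length.

*Proof:* The integral $F(P)=(\pi P)^{-d}\int u(x)e^{-\|x\|^2/P}dx$ is holomorphic for $\operatorname{Re}P>0$, where $|F(P)|\le(|P|/\operatorname{Re}P)^d$. This bound is unchanged when $P$ is replaced by $1/P$. Hence $(1+z)^{-d}F(1+z)$ and $(1+z)^{-d}F(1/(1+z))$ are bounded by one on $\operatorname{Re}z>0$. Their Blaschke conditions control the zeros above $2$ and below $1/2$, and only finitely many zeros lie in between. The Ahlfors–Heins theorem, applied to the first function, gives the lower bound. ∎

### A. Arbitrary Channel Laws

**Theorem 6:** Let $R$ be either $G_1$ or $C_{\rm b}$, for a static interference channel with finite $k$ and $m$ and Gaussian interferers. If $R\not\equiv0$, then its zeros satisfy (8), and there is a $K$ such that $R(P)\ge e^{-KP}$ for all $P\ge1$ outside a set of finite logarithmic length.

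*Proof:* If $G_1\not\equiv0$, there are sets $\mathcal A$ and $\mathcal B$ for which
$$F(P)=\Pr\{X_1\in\mathcal A,Y_1\in\mathcal B\}-\Pr\{X_1\in\mathcal A\}\Pr\{Y_1\in\mathcal B\}$$
is not identically zero. With $X_1'$ an independent copy of $X_1$, this is the expectation of $(1_{\mathcal A}(X_1)-1_{\mathcal A}(X_1'))W_{X_1,\dots,X_k}(\mathcal B)$. Lemma 5 applies with $d=(k+1)m$, and Pinsker's inequality gives $G_1\ge2F^2$.

If $C_{\rm b}\not\equiv0$, there are points $x,x'$ and a set $\mathcal B$ for which $F(P)=W^P_x(\mathcal B)-W^P_{x'}(\mathcal B)$ is not identically zero. Lemma 5 applies with $d=(k-1)m$. When $F(P)\ne0$, every input with atoms at $x$ and $x'$ has positive mutual information, so $C_{\rm b}(P)>0$.

The equiprobable input on $\{x,x'\}$ achieves at least $F(P)^2/2$, by Pinsker's inequality. For large $P$, its power is below $P$. Applying [3, Th. 1] to the fixed law $W^P$ then gives $C_{\rm b}(P)\ge F(P)^2/2$. ∎

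Since $f_{\rm MS}(P)\sim e^{-\eta P^2}$, we obtain the following consequence.

**Corollary 7:** Under the assumptions of Theorem 6, if $R\not\equiv0$, then $\limsup_{P\to\infty}R(P)/f_{\rm MS}(P)=\infty$. In particular, no positive multiple of (3) equals $G_1$ or $C_{\rm b}$.

This is consistent with [2], where (3) is derived as a lower bound. The corollary shows that the bound cannot remain tight at high power for any channel in this class.

### B. Channels That Attain the Bounds

**Theorem 8:** Let $\mathcal Z\subset(0,\infty)$ satisfy (8), and let $\tau>0$. There is a static interference channel with $k=2$ and $m=1$ for which $G_1=C_{\rm b}$ vanishes exactly on $\mathcal Z$ and is at most $e^{-\tau P}$ for all $P$.

*Proof:* We adapt the proof of the Müntz–Szász theorem in [12, Ch. 15]. By (8), the right half-plane has a Blaschke product $B(s)$, real on the real axis, whose zeros are the points $1/P$ with $P\in\mathcal Z$. Let $H(s)=B(s)e^{-\tau/s}(1+s)^{-2}$. Since $|H(s)|\le|1+s|^{-2}$, Laplace inversion gives $H(s)=\int_0^\infty u(r)e^{-sr}dr$ for a real function $u$ with $|u|\le\frac1{2\pi}\int(1+\omega^2)^{-1}d\omega=\frac12$.

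Let $Y_1$ be the sign of $\operatorname{Re}X_1$, inverted with probability $\frac12-u(|X_2|^2)$. The averaged channel is binary symmetric with crossover probability $\frac12-sH(s)$, where $s=1/P$. Both rates equal its capacity. This is zero exactly when $H(s)=0$, and it is at most $4s^2H(s)^2\le e^{-\tau P}$. ∎

## V. Example: The Gaussian Noise Model

We now turn to (2). Measuring power in units of $(\sigma^2/\eta)^{1/3}$ gives
$$f(P)=\log\Big(1+\frac{AP}{1+P^3}\Big),\qquad A=(\eta\sigma^4)^{-1/3}.\tag{9}$$
The peak is at $P^*=2^{-1/3}$, where the signal-to-noise ratio is $2^{2/3}A/3$.

A phase channel cannot have this curve. A finite function $T_mc$ is holomorphic for $\operatorname{Re}P>0$, whereas $f$ is singular at $e^{\pm i\pi/3}$. We will therefore mix a phase channel with rescaled copies of a second channel, whose curve has singularities closer in angle to the real axis.

The tool is the Mellin transform. With $z=\xi+i\omega$, write
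$$\hat g(z)=\int_0^\infty g(P)P^{-z}\frac{dP}P,\qquad[\Phi]_\xi(P)=\frac1{2\pi}\int_{\mathbb R}\Phi(z)P^z\,d\omega,$$
and $(g*v)(P)=\int_0^\infty g(P/t)v(t)\,dt/t$. Under absolute convergence,
$$g*[\Phi]_\xi=[\hat g\Phi]_\xi,\qquad T_j[\Phi]_\xi=[\gamma_j\Phi]_\xi,\qquad\gamma_j(z)\triangleq\frac{\Gamma(j+z)}{\Gamma(j)\,j^z}.\tag{10}$$

Let $\rho(P)=\min(P,P^{-2})$, let $\Sigma$ be the strip $-2\le\xi\le1$, and let $\Sigma'$ be the strip $-\frac52\le\xi\le\frac32$. Suppose that $\Phi$ is holomorphic on $\Sigma$ and is $O(|\omega|^{-3/2})$ there. Moving the contour to either edge then gives
$$|[\Phi]_\xi(P)|\le\rho(P)\max_{\xi'\in\{-2,1\}}\int_{\mathbb R}|\Phi(\xi'+i\omega)|\,d\omega.\tag{11}$$
The letter $K$ denotes positive constants, which are absolute unless stated otherwise.

### A. An Auxiliary Nonlinear Channel

**Lemma 9:** There is a binary-output static channel on $\mathbb C^3$ whose curve satisfies $G_0(P)\le K\min(P^{3/2},P^{-5/2})$ and
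$$|\hat G_0(z)|\ge K^{-1}\omega^{-2}e^{-\pi|\omega|/4}\quad\text{for }z\in\Sigma,\ |\omega|\ge K.\tag{12}$$

*Proof:* Let $q(r)=r^4e^{-r}/24$ for $r>0$ and $q(r)=0$ otherwise. With $r=\|x\|^2>0$, let $Y=1$ with probability
$$w(r)=\frac{q(r)+e^\pi q(r-1)}{25r^2}\in(0,1).$$
Under $\mu_P$, with $s=1/P$, the density of $r$ is $s^3r^2e^{-sr}/2$. Hence
$$p(s)\triangleq\Pr\{Y=1\}=\frac{s^3(1+e^{\pi-s})}{50(1+s)^5},$$
and, with $H_2$ the binary entropy function,
$$G_0(1/s)=-p\log p-(1-p)\log(1-p)-\frac{s^3}2\int_0^\infty r^2H_2(w(r))e^{-sr}dr.\tag{13}$$
The first claim follows from $G_0\le H_2(p)$.

Since $|p|<1/2$ for $\operatorname{Re}s>0$, the last two terms of (13) are holomorphic there. Consider the sector $0\le\arg s\le\pi/3$. In this sector, the modulus of the last term is at most eight times its modulus at $\operatorname{Re}s$, and hence at most $8H_2(p(\operatorname{Re}s))$. The only zero of $p$ in the sector is the simple zero $s_0=\pi+i\pi$.

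Put $t=\log s$ and $t_0=\log s_0$. Then (13) continues to the strip $0\le\operatorname{Im}t\le\pi/3$, slit from $t_0$ to $t_0+i\pi/12$. The continuation is $O(\min(|s|^{5/2},|s|^{-3/2}))$, and its jump across the slit is $\pm2\pi i\,p$. For $\omega>0$, move the contour in $\hat G_0(z)=\int G_0(e^{-t})e^{zt}dt$ to the upper edge of the strip. This gives, uniformly on $\Sigma$,
$$\hat G_0(z)=\pm2\pi i\int_{t_0}^{t_0+i\pi/12}p(e^t)e^{zt}dt+O(e^{-\pi\omega/3}).$$
Two integrations by parts show that the integral equals $s_0p'(s_0)e^{zt_0}z^{-2}+O(\omega^{-3}e^{-\pi\omega/4})$. Since $\operatorname{Im}t_0=\pi/4$, this proves (12) for $\omega>0$. Conjugation covers $\omega<0$. ∎

Random selection among channels allows only nonnegative weights. The next lemma allows small signed weights.

**Lemma 10:** There is an absolute constant $\lambda_0>0$ with the following property. Let $j\ge3$, $0<\lambda\le1$, and $\Psi(P)=\sum_{i=1}^3\rho(b_iP)$ with all $b_i>0$. If real measurable functions satisfy $c\ge\lambda\Psi$ and $|v|\le\lambda_0\lambda\Psi$, then $T_jc+G_0*v$ is the curve of a static channel on $\mathbb C^j$ with $C_\infty\le\sup c+\log2$.

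*Proof:* The inequality $\rho(xy)\ge\rho(x)\rho(y)$ gives
$$T_j\Psi\ge\Psi\,\mathbb E\rho(S_j/j)\ge\Psi/K,\qquad G_0*\Psi\le\Psi\int_0^\infty\frac{G_0(t)}{\rho(t)}\frac{dt}t\le K\Psi,$$
with $K\ge1$ independent of $j$. Let $\lambda_0=1/(10K^2)$ and $w=K\lambda_0\lambda\Psi$. Then $\tilde v=v+T_jw$ and $\tilde c=c-G_0*w$ are nonnegative. Since $\int\Psi\,dt/t=9/2$ and $T_j$ preserves this integral, $\theta\triangleq\int\tilde v\,dt/t<1$. Because $T_j$ commutes with convolution,
$$T_jc+G_0*v=T_j\tilde c+G_0*\tilde v.$$

With probability $1-\theta$, use the phase channel with profile $\tilde c/(1-\theta)$. With probability $\tilde v(t)\,dt/t$, apply the channel of Lemma 9 to three components of $x/\sqrt t$. Reveal the selection in the output. The resulting channel has the stated curve and capacity bound. ∎

### B. Mutual Information

**Theorem 11 (Static Channels with the GN Curve):** There are absolute constants $A_0$ and $m_0$ such that the following holds for (9).

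(a) If $m\le2$, no static channel on $\mathbb C^m$ has $G=mf$, for any $A>0$.

(b) If $m\ge3$ and $A\ge A_0$, some static channel on $\mathbb C^m$ has $G(P)=mf(P)$ for all $P>0$.

(c) If $m\ge m_0$, such a channel exists for every $A>0$.

*Proof:* We prove (a), derive a decomposition of $f$, and then apply it to (b) and (c).

*Part (a).* Theorem 2 excludes $m=1$. Let $m=2$, and let $\nu$ have density $\|x\|^2e^{-\|x\|^2}/(2\pi^2)$. For $s\le1/2$, we have $e^{-sr}\ge e^{-2sr}+sre^{-r}$, and hence $\mu_{1/s}\ge\frac14\mu_{1/(2s)}+2s^3\nu$. Since $I$ is concave and nonnegative,
$$G(1/s)-\tfrac14G(1/(2s))\ge2s^3I(\nu).$$
If $G=2f$, the left-hand side is $O(s^4)$, because $f(1/s)=As^2+O(s^4)$. Thus $I(\nu)=0$. Then $W_x$ is the same for almost all $x$, so $G\equiv0$, a contradiction.

*The decomposition.* Define $b>1$ by $A=b^2-b^{-4}$, and $\alpha\in(\pi/2,2\pi/3)$ by $\cos\alpha=-1/(2b^3)$. Let $\ell_\beta(P)=\log(1+2P\cos\beta+P^2)$. Factoring $1+AP+P^3$ and $1+P^3$ gives
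$$f(P)=\tfrac12\ell_0(b^2P)+\ell_\alpha(P/b)-\tfrac12\ell_0(P)-\ell_{2\pi/3}(P).$$
For $0<\xi<1$, the transform of $\ell_\beta$ is $\Lambda_\beta(z)=2\pi\cos(\beta z)/(z\sin\pi z)$. Therefore
$$\hat f=\tfrac12b^{2z}\Lambda_0+b^{-z}\Lambda_\alpha-\tfrac12\Lambda_0-\Lambda_{2\pi/3}.\tag{14}$$
Since $f\le A\rho$, the transform $\hat f$ is holomorphic for $-2<\xi<1$, and (14) holds throughout this range.

By (12), $\hat G_0$ has finitely many zeros in $\Sigma$. Let $\zeta$ run over these zeros, with multiplicity, and additionally over $-2,-1,0,1$. For $0<\delta\le1$, define
$$\chi_\delta(z)=\prod_\zeta\big(1-e^{\delta(z-\zeta)^2}\big),\qquad\phi_\delta=1-\chi_\delta,\qquad\Pi(z)=\prod_{n=-2}^1(z-n)^2.$$
On $\Sigma'$, each factor of $\chi_\delta$ has modulus at most $K\min(1,\delta|z-\zeta|^2)$, and each exponential has modulus at most $Ke^{-\delta\omega^2/2}$. Consequently,
$$|\phi_\delta|\le Ke^{-\delta\omega^2/2},\qquad|\chi_\delta|\le K\min(1,\delta^4|\Pi|)\quad\text{on }\Sigma'.\tag{15}$$
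Moreover, $\chi_\delta/(\Pi\hat G_0)$ is holomorphic on $\Sigma$, where (12) gives
$$|\chi_\delta/(\Pi\hat G_0)|\le K\delta^4(1+|\omega|)^2e^{\pi|\omega|/4}.\tag{16}$$
The transform $\hat f$ is $O(e^{-\pi|\omega|/3})$, and $\pi/3>\pi/4$. Hence (10) yields, for $j\ge3$ and any $-2<\xi<1$,
$$f=T_jc+G_0*v,\qquad c=[\hat f\phi_\delta/\gamma_j]_\xi,\qquad v=[\hat f\chi_\delta/\hat G_0]_\xi.\tag{17}$$
Both functions are real by conjugate symmetry. It remains to verify the inequalities of Lemma 10 for $mc$ and $mv$.

*Part (b).* Parallel use reduces the claim to $m\in\{3,4,5\}$. We take $j=3$ and leave any further inputs unused. Let $\Psi(P)=\rho(b^2P)+\rho(P)+\rho(P/b)$. On $\Sigma$, we have $|\Pi\Lambda_\beta|\le K(1+|\omega|)^7e^{-\pi|\omega|/3}$ for $0\le\beta\le2\pi/3$. Applying (11) and (16) to each term of (14) gives, uniformly in $b$,
$$|v|\le K\delta^4\Psi.\tag{18}$$

To bound $c$, let $B$ have density $2(1-t)$ on $[0,1]$, and define
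$$U_1(r)=\mathbb E\int_0^{3rB}\frac{1-e^{-y}}y\,dy,\qquad U_2(r)=4\int_{3r}^\infty\frac{1-\cos y}{y^3}\,dy.$$
For independent $B$ and $S_3$, the product $BS_3$ is unit exponential. Differentiating with respect to $\log P$ shows that $T_3U_1(P)=\log(1+P)$ and $T_3U_2(P)=\log(1+P^{-2})$. By (10) and uniqueness of Laplace transforms,
$$U_1=\tfrac12[\Lambda_0/\gamma_3]_{1/2},\qquad U_2=[\Lambda_{\pi/2}/\gamma_3]_{-3/2}.$$
Both integrands are $O(|\omega|^{-3/2})$ on $\Sigma$, by Stirling's formula.

The ratios $U_1(r)/\log(1+r)$ and $U_2(r)/\log(1+r^{-2})$ are continuous and positive. Their limits at $(0,\infty)$ are $(1,1)$ and $(1,2/9)$, resp. Hence both ratios exceed $3\epsilon_0$ for some $\epsilon_0\in(0,1)$.

Let $U_{i,\delta}$ be obtained by inserting the factor $\phi_\delta$ in the integrand of $U_i$. The integrand of $U_i-U_{i,\delta}$ contains $\chi_\delta$ and is holomorphic on $\Sigma$. By (11), (15), and dominated convergence, $\sup|U_i-U_{i,\delta}|/\rho\to0$ as $\delta\to0$. We can thus fix $\delta$, independently of $b$, so small that
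$$U_{1,\delta}(r)\ge2\epsilon_0\log(1+r),\qquad U_{2,\delta}(r)\ge2\epsilon_0\log(1+r^{-2}),$$
and so that (18) gives $5|v|\le\lambda_0\lambda\Psi$ with $\lambda=\epsilon_0/5$.

For $r\le1$, take $\xi=1/2$ in (17). The first term of (14) contributes $U_{1,\delta}(b^2r)$ to $c(r)$. For the other terms, move the contour to $\xi=3/2$, across the simple pole at $1$. Since $|b^{-z}|\le1$, their total modulus is at most $Kr$.

For $r\ge1$, take $\xi=-3/2$ and write $\Lambda_\alpha=\Lambda_{\pi/2}+(\Lambda_\alpha-\Lambda_{\pi/2})$. The term $b^{-z}\Lambda_{\pi/2}$ contributes $U_{2,\delta}(r/b)$. For the other terms, move the contour to $\xi=-5/2$, across the simple pole at $-2$. Here $|b^{2z}|\le1$ and $|b^{-z}|(\alpha-\pi/2)\le b^{5/2}b^{-3}\le1$, so their total modulus is at most $Kr^{-2}$.

In both cases $K$ is independent of $b$. Thus $c\ge2\epsilon_0\log(1+b^2\rho)-K\rho$. By concavity, $\log(1+b^2\rho)\ge\rho\log(1+b^2)$. Also, $\Psi\le3\min(1,b^2\rho)$. For all sufficiently large $b$, therefore,
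$$c\ge\epsilon_0\log(1+b^2\rho)\ge\epsilon_0\Psi/5=\lambda\Psi.$$
Lemma 10 applies, which proves (b).

*Part (c).* Fix $A_1>0$, let $A\le A_1$, and allow $K$ to depend on $A_1$. Take $j=m\ge10$ and $\delta=m^{-1/2}$.

By (14), $z\sin(\pi z)\hat f(z)$ vanishes at $b=1$, and its derivative in $b$ is $O((1+|\omega|)e^{2\pi|\omega|/3})$ on $\Sigma'$. Since $b-1\le A/2$,
$$|(z-1)(z+2)\hat f(z)|\le KA(1+|\omega|)^2e^{-\pi|\omega|/3}\quad\text{on }\Sigma',\tag{19}$$
where the maximum principle is used near the integers. With (11) and (16), this gives $|v|\le KA\rho/m^2$.

The product formula $|\Gamma(x+i\omega)|^2=\Gamma(x)^2\prod_{n\ge0}(1+\omega^2/(x+n)^2)^{-1}$ gives $|\gamma_m|\ge K^{-1}e^{-\omega^2/m}$ on $\Sigma'$. Hence $|\phi_\delta/\gamma_m|\le K$, by (15). Next, $\gamma_m(z)=\mathbb E\,t^z$ with $t=S_m/m$, and Taylor's theorem at $t=1$ gives
$$|1-\gamma_m(z)|\le|z(z-1)|\,\mathbb E\big[(t-1)^2\max(1,t^{-9/2})\big]\le K(1+|\omega|)^2/m.$$
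It follows that, on $\Sigma'$,
$$|\phi_\delta/\gamma_m-1|\le|\phi_\delta/\gamma_m|\,|1-\gamma_m|+|\chi_\delta|\le K(1+|\omega|)^8/m.$$
In $c-f=[\hat f(\phi_\delta/\gamma_m-1)]_\xi$, move the contour to $3/2$ for $r\le1$ and to $-5/2$ for $r\ge1$. Bounding the residue and the remaining integral by (19) gives
$$|c-f|\le KA\rho/m.\tag{20}$$

Finally, $f\ge\log(1+A\rho/2)\ge A\rho/(2+A_1)$. Hence $mc$ and $mv$ satisfy Lemma 10 with $\Psi=3\rho$ and $\lambda=A/A_1$, for all $m$ above a threshold that depends only on $A_1$. Taking $A_1=A_0$, and using (b) for larger $A$, proves (c). ∎

The GN channel *law* has infinite memory, as pointed out in [3], [5]. Theorem 11 shows that its *curve* can be reproduced at all powers with bounded memory.

### C. Channel Capacity

We can now determine the order of the capacity gain that the GN curve alone guarantees.

**Corollary 12:** Fix $A$ such that the peak $f(P^*)$ exceeds one bit. There are constants $\epsilon,K>0$, depending only on $A$, with the following properties. Every static channel on $\mathbb C^m$ with $G=mf$ satisfies
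$$C_\infty/m\ge f(P^*)+\epsilon/m.$$
For all sufficiently large $m$, some such channel satisfies $C_\infty/m\le f(P^*)+K/m$.

*Proof:* Let $S=2^{2/3}A/3$, so that $S>1$ by assumption. Differentiating (9) gives $-(P^*)^2f''(P^*)=2S/(1+S)>1$, and Theorem 4 yields the lower bound. For the upper bound, use the construction in part (c) with $A_1=A$. By Lemma 10 and (20), $C_\infty\le m\sup c+\log2\le mf(P^*)+K$. ∎

## VI. Summary and Conclusions

For static channels with white Gaussian inputs, the following was established:

- With span $L$, the mutual information falls no faster than $P^{-L}$.
- In every dimension, each curve is within 0.63 bit per block of the average of a nonnegative function of the empirical power, and all such averages occur.
- A peak with $-P^2G''(P)>m$ lies strictly below the high-power capacity, and this threshold is optimal.
- With finitely many finite-dimensional Gaussian interferers, exponential decay is the fastest possible for a nonzero rate, outside a set of finite logarithmic length. Its possible zero sets are exactly those satisfying (8).

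The two classical formulas thus differ. The Mitra–Stark formula is not an exact rate of any such channel. The GN formula is, and its least complex dimension is three when the peak signal-to-noise ratio is sufficiently high. A GN peak above one bit per symbol can always be exceeded, but the curve alone guarantees only a gain of order $1/m$ per symbol.

The constants $A_0$ and $m_0$ in Theorem 11 were not evaluated. Whether three dimensions suffice for every $A$ remains open, as does the best constant in Theorem 3.
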